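\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Hardness of approximate optimal regulation for Lipschitz plants under the concurrent learning rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-based reinforcement learning replaces persistence of excitation by a rank condition at sampled states. This paper shows that, unless NP${}={}$RP, the rank condition does not make optimal regulation tractable for any algorithm. Deterministic plants of growing dimension are constructed with known globally Lipschitz drift, constant control effectiveness, and quadratic cost. The optimal value function is strongly convex and lies exactly in the span of a known basis with Lipschitz gradient. The rank condition holds at given points for every value of the policy weights, and all constants are polynomial in the dimension. Nevertheless, no polynomial-time sampled-data controller can halve the norm of the state within a polynomial time, if it must keep its signals polynomially bounded and tolerate some inverse-polynomial disturbance. For a second family, exponentially stabilizing initial weights are also supplied, and no such controller attains the optimal cost within a prescribed polynomial factor. The results are worst-case, and the plants are only Lipschitz at the origin.
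\end{abstract}

\section{Introduction}

Reinforcement learning (RL) approaches optimal regulation by turning the Hamilton-Jacobi-Bellman (HJB) equation into a parameter estimation problem. The optimal value function is written as a combination of known basis functions, and the weights are adjusted to reduce the Bellman error (BE). As in adaptive control, convergence of the weights has traditionally been obtained from persistence of excitation (PE) \cite{VL}.

Concurrent learning removes PE from adaptive control by reusing recorded data \cite{CJ}. Kamalapurkar, Walters, and Dixon \cite{KWD,KWD16} brought the idea to optimal regulation. They use a model to evaluate the BE at states that the plant never visits, and they require the regressors at those states to have full rank. Conditions of this kind remain in use (cf. \cite{Sat}). The regressors depend on the current policy, so the condition is difficult to guarantee in advance, and the resulting theorem provides only an ultimate bound. The analogy with adaptive control suggests that these are shortcomings of the analysis. Given an exact model, an exact basis, and full rank for \emph{every} policy, some efficient update law should find the optimal controller.

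Existing results do not decide whether this is so. Global convergence results for policy iteration and value iteration (cf. \cite{BSW,BJ,EAH}) require the intermediate value functions to be computed or approximated as well. Recent efficient methods use additional structure, such as nondegenerate noise \cite{Mou} or closure of the basis under Bellman backups \cite{MRO}. Hardness results for controller design and stability analysis \cite{BT,Ahm} do not supply a basis for the value function.

The closest negative results concern Markov decision processes with linear optimal value functions. Kane, Liu, Lovett, and Mahajan \cite{KLLM} prove that these cannot be solved in polynomial time unless NP${}={}$RP, and exponential query lower bounds are given in \cite{WSG}. Those constructions hide information in small random rewards, so the learner does not know the model exactly, and they impose no excitation condition. With finitely many actions, a linear action-value function, and deterministic transitions and rewards, the finite-horizon problem is solvable in polynomial time (see \cite{WVR} and the discussion in \cite{WSG}).

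In this paper, the question is answered in the negative for the class of plants considered in \cite{KWD}, assuming NP${}\neq{}$RP. The model is deterministic, globally Lipschitz, and known exactly. The basis is exact and has a Lipschitz gradient. The rank condition holds uniformly in the weights, so the sampled BEs determine the ideal weights uniquely and stably. Even so, no efficient controller, in the sense of Definition \ref{def:ctrl}, can halve the norm of the state within a polynomial time. If stabilizing initial weights are provided, it remains hard to approximate the optimal cost within any prescribed polynomial factor. Hence, for this class, the lack of excitation and the lack of an initial stabilizing policy are not the only obstacles to learning.

The proof stores the solution of a satisfiability problem in the ideal weights. A plant with a prescribed value function is easily obtained by solving the HJB equation for the drift \cite{NP}, but such a drift ordinarily discloses the weights wherever it is evaluated. The main step is to solve the HJB equation exactly with a drift that depends on the solution only at states that already display it. The idea of letting a simulator use the solution only at such states is taken from \cite{KLLM}. The weights are a Sherali-Adams lift \cite{SA} of the solution, and the use of control directions orthogonal to an accumulated vector is suggested by Blackwell's approachability argument \cite{Bla}.

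\section{Problem Formulation}

Consider the plant and the instantaneous cost
\begin{equation}
\dot{x}=f(x)+gu,\qquad r(x,u)\triangleq\|x\|^{2}+\|u\|^{2},\label{eq:plant}
\end{equation}
where $x\in\R^{n}$ and $u\in\R^{m}$. The optimal value $V^{*}(x_{0})$ is the infimum of $\int_{0}^{\infty}r\,dt$ over locally square integrable inputs, starting from $x_{0}$. The HJB equation and the associated policy are
\begin{equation}
\nabla V^{*T}f+\|x\|^{2}-\tfrac{1}{4}\|g^{T}\nabla V^{*}\|^{2}=0,\qquad u^{*}=-\tfrac{1}{2}g^{T}\nabla V^{*}.\label{eq:HJB}
\end{equation}
Let $\sigma:\R^{n}\to\R^{L}$ be a basis with Jacobian $\sigma'$. Following \cite{KWD}, the policy, the regressor, and the BE for weights $\hat{W}_{a},\hat{W}_{c}\in\R^{L}$ are
\[
\hat{u}(x,\hat{W}_{a})\triangleq-\tfrac{1}{2}g^{T}\sigma'^{T}\hat{W}_{a},\qquad
\omega(x,\hat{W}_{a})\triangleq\sigma'(f+g\hat{u}),\qquad
\delta\triangleq\omega^{T}\hat{W}_{c}+r(x,\hat{u}).
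\]
Since a lower bound is sought, the following assumptions are chosen to favor the learner. In them, $M$ is a known positive integer.

\begin{assumption}\label{as:model}
The drift $f$ is known and globally $M$-Lipschitz, with $f(0)=0$. The matrix $g$ is known and constant, with $\|g\|\le M$.
\end{assumption}

\begin{assumption}\label{as:basis}
The basis is known, $L\le n$, $\sigma(0)=0$, $\sigma'(0)=0$, and $\sigma'$ is globally $M$-Lipschitz. The function $V^{*}$ solves (\ref{eq:HJB}) and equals $W^{*T}\sigma$ on $\R^{n}$, where $\|W^{*}\|\le M$. The map $x\mapsto\nabla V^{*}(x)-2x$ is $\frac12$-Lipschitz. In particular, $V^{*}$ is strongly convex and $\frac34\|x\|^{2}\le V^{*}(x)\le\frac54\|x\|^{2}$.
\end{assumption}

\begin{assumption}\label{as:rank}
Points $x_{1},\dots,x_{N}$ with $N\le3L$ and $\|x_{i}\|\le3$ are known such that
\begin{equation}
\sum_{i=1}^{N}\omega(x_{i},\hat{W}_{a})\,\omega(x_{i},\hat{W}_{a})^{T}\succeq\frac{1}{M}I,\qquad\forall\hat{W}_{a}\in\R^{L}.\label{eq:rank}
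\end{equation}
\end{assumption}

These assumptions describe a special case of the setting of \cite{KWD}, in which identification is complete and the reconstruction error is zero. Since normalizing the regressors does not change their rank, (\ref{eq:rank}) implies the rank condition of \cite[Assumption 4]{KWD} along every trajectory of the weights. The next assumption is used in one part of the main result.

\begin{assumption}\label{as:init}
Weights $\hat{W}_{0}$ are known such that the policy $\hat{u}(\cdot,\hat{W}_{0})$ yields $\frac{d}{dt}\|x\|^{2}\le-\|x\|^{2}/M$ on $\R^{n}$.
\end{assumption}

An \emph{instance} consists of the known data above and an initial state $x_{0}$ with $\|x_{0}\|=1$. The functions $f$, $\sigma$, and $\sigma'$ are supplied as programs that evaluate them at a rational point to a requested number of bits. A family of instances is \emph{polynomial} if $M$ and the length of the data are bounded by a polynomial in $n$, and the programs run in time polynomial in $n$, the length of the argument, and the number of bits.

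\begin{defn}\label{def:ctrl}
An \emph{efficient controller} is an algorithm, possibly randomized and with memory, that receives an instance and operates at a sampling rate $S(n)$, where $S$ is a polynomial. At each sampling instant it reads polynomially many bits of the state, computes for polynomially many steps, and returns an input that is held until the next instant.

The controller \emph{halves the state by time $T(n)$} on a family if there is a polynomial $B$ with the following property. Take any instance and any disturbance $\xi$, with $\|\xi(t)\|\le1/B(n)$, that depends causally on the applied inputs. Then, with probability at least $\frac12$, the solution of
\begin{equation}
\dot{x}=f(x)+gu+\xi,\qquad x(0)=x_{0},\label{eq:dist}
\end{equation}
reaches $\|x\|\le\frac12$ by time $T(n)$, and $\|x\|,\|u\|\le B(n)$ until it does.
\end{defn}

The polynomials $S$, $T$, and $B$ are taken to have positive integer values. The controller need not use the basis or the points $x_{i}$. It may add probing signals, choose further points, or run any polynomial-time optimization on the model.

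The analysis relies on the following form of the Valiant-Vazirani theorem \cite{VV}: \emph{if a randomized polynomial-time algorithm finds, with probability at least $\frac12$, the satisfying assignment of every 3-CNF formula that has exactly one, then NP${}={}$RP.}

\section{System Construction}

\subsection{Encoding of the ideal weights}

Let $\Phi$ be a 3-CNF formula in $d\ge4$ variables with exactly one satisfying assignment. A \emph{cell} is an assignment of values to at most four variables. A cell is \emph{allowed} unless it assigns all the variables of some clause and makes that clause false. A \emph{conflict} is a pair $c=(\alpha,\beta)$ of cells that give opposite values to some variable. Each unordered pair is listed once, and $m$ denotes the number of conflicts.

Let $\R^{\ell}$ have one coordinate for each cell and two further coordinates, $c_{1}$ and $c_{2}$, for each conflict $c$. Thus $\ell=O(d^{8})$. The empty cell has index $0$, and $\e_{j}$ denotes a coordinate vector. Define $w\in\{0,1\}^{\ell}$ by setting $w_{\alpha}=1$ exactly when the satisfying assignment extends $\alpha$, and $w_{c_{1}}=w_{\alpha}$, $w_{c_{2}}=w_{\beta}$ for $c=(\alpha,\beta)$.

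Let the matrix $A$ have one row for each cell $\alpha$ and each set $\mathcal{S}$ of at most four variables that contains the domain of $\alpha$, with
\[
(Az)_{\alpha,\mathcal{S}}\triangleq z_{\alpha}-\sum_{\gamma}z_{\gamma}.
\]
The sum is over the allowed cells $\gamma$ with domain $\mathcal{S}$ that extend $\alpha$. In particular, $z_{\alpha}$ is itself an entry of $Az$ when $\alpha$ is not allowed. The vector $w$ satisfies
\begin{equation}
w_{0}=1,\qquad Aw=0,\qquad w_{\alpha}w_{\beta}=0\ \text{ for every conflict }(\alpha,\beta).\label{eq:w}
\end{equation}
For $t>0$, let $H_{t}(z)$ be the set of cells $\alpha$ with $z_{\alpha}\ge t$. A set of cells \emph{solves} $\Phi$ if it contains no conflict and every clause is satisfied by one of its members. Any assignment that extends all the members then satisfies $\Phi$.

\begin{lem}\label{lem:round}
Suppose that $\max_{\alpha}|z_{\alpha}|\ge300t$, where the maximum is over cells, that $z_{0}\ge-t$ and $\|Az\|_{\infty}\le t$, and that $H_{t}(z)$ contains no conflict. Then some cell $\alpha$ with at most one variable has $z_{\alpha}\ge9t$, and $H_{t}(z)$ solves $\Phi$.
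\end{lem}

\begin{IEEEproof}
Suppose that every cell with at most one variable has entry less than $9t$. Then $|z_{0}|<9t$, and cells that are not allowed have entries of magnitude at most $t$. Fix a nonempty domain $\mathcal{S}$ that carries an allowed cell. Its allowed cells number at most $16$ and conflict pairwise. By the row $(0,\mathcal{S})$, their entries have a sum in $[-2t,10t)$. Let $\alpha$ be one with the largest entry, so that all the other entries are less than $t$.

Let $\gamma\ne\alpha$ be another of these cells, and let $j$ be a variable on which $\alpha$ and $\gamma$ differ. By the row $(\alpha|_{j},\mathcal{S})$, the cells that agree with $\alpha$ at $j$ have a sum less than $10t$. The remaining cells, of which there are at most eight, therefore have a sum greater than $-12t$. Hence $-19t<z_{\gamma}<t$, and $|z_{\alpha}|<10t+15\cdot19t<300t$. Since $\mathcal{S}$ was arbitrary, this contradicts the first hypothesis.

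Now let $\alpha$ have at most one variable and $z_{\alpha}\ge9t$. Given a clause, let $\mathcal{S}$ consist of its variables and the domain of $\alpha$. The at most eight allowed extensions of $\alpha$ to $\mathcal{S}$ have a sum of at least $8t$, so one of them belongs to $H_{t}(z)$. That cell assigns every variable of the clause and is allowed, so it satisfies the clause.
\end{IEEEproof}

\subsection{Basis functions}

Fix a rational $\kappa\in[0,\frac12]$. This parameter bounds the rate at which the state can be made to decay without solving $\Phi$. Let $a\triangleq1/(300\ell)$, and let $b\triangleq\kappa/2$ if $\kappa>0$ and $b\triangleq\frac12$ if $\kappa=0$. In the following, $\poly$ denotes a bound of the form $(\ell/b)^{C}$, where $C$ is an absolute constant that may change between occurrences.

Fix two $C^{3}$ piecewise polynomial functions with rational coefficients and breakpoints. The step $\psi:\R\to[0,1]$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. The saturation $\phi:\R\to\R$ satisfies $\phi(t)=t$ for $|t|\le1$, $0\le\phi'\le1$, and $\phi'(t)=0$ for $|t|\ge2$.

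For a unit vector $z\in\R^{\ell}$ and a conflict $c=(\alpha,\beta)$, define
\begin{gather*}
p_{c}\triangleq\psi(z_{\alpha}/a)\psi(z_{\beta}/a),\qquad
E_{c}\triangleq z_{\alpha}z_{\beta}(z_{\alpha}+z_{\beta}),\qquad
q_{c}\triangleq z_{c_{1}}^{2}+z_{c_{2}}^{2}-z_{\alpha}^{2}-z_{\beta}^{2},\\
D\triangleq\|Az\|^{2}+\sum_{c}q_{c}^{2}+\sum_{c}p_{c}^{2}E_{c},\qquad
K\triangleq a^{3}\left(1-\psi(D/a^{3})\right).
\end{gather*}
Every term of $D$ is nonnegative, and $D+K\ge a^{3}/2$. The quantity $D$ measures the inconsistency of $z$, and $K$ is nonzero only when there is almost none. Define further
\begin{equation}
\mu\triangleq\kappa+\frac{(1-\kappa)z_{0}}{a},\qquad
\chi\triangleq\psi(\mu/b),\qquad
\lambda\triangleq\frac{\chi^{2}}{D+K},\qquad
k_{c}\triangleq2p_{c}\chi\sqrt{\frac{\mu}{a(D+K)}},\label{eq:scalars}
\end{equation}
where $k_{c}=0$ if $\chi=0$.

\begin{lem}\label{lem:reveal}
If $\lambda K\ne0$ at a unit vector $z$, then $H_{a}(z)$ solves $\Phi$.
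\end{lem}

\begin{IEEEproof}
Since $\chi\ne0$, $\mu>0$, and hence $z_{0}\ge-a$. Since $K\ne0$, $D<a^{3}$. Thus $\|Az\|_{\infty}\le a$ and $|q_{c}|\le a$. Moreover, $H_{a}(z)$ contains no conflict, because a conflict would contribute at least $2a^{3}$ to $D$. Finally, $1=\|z\|^{2}\le\ell\max_{\alpha}z_{\alpha}^{2}+ma$, so $\max_{\alpha}|z_{\alpha}|\ge1/\ell=300a$. Lemma \ref{lem:round} applies with $t=a$.
\end{IEEEproof}

The state is $x=(y,\zeta)\in\R^{\ell}\times\R^{m}$, so that $n=\ell+m$. The input acts only on $\zeta$, through $gu=(0,\bar{g}u)$, where the integer $\bar{g}\ge1$ is selected in Lemma \ref{lem:reg}. Let $s\triangleq\|y\|$, and let $J_{c}z\triangleq z_{c_{1}}\e_{c_{2}}-z_{c_{2}}\e_{c_{1}}$ generate the rotations of the $(c_{1},c_{2})$ plane. For $y\ne0$, define
\begin{equation}
\vartheta_{c}\triangleq\frac{k_{c}(y/s)}{\bar{g}}\,\phi\!\left(\frac{\zeta_{c}}{s}\right),\qquad
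\mathcal{R}\triangleq\exp\Big(\sum_{c}\vartheta_{c}J_{c}\Big),\qquad
z\triangleq\frac{\mathcal{R}y}{s},\qquad P\triangleq s^{2}z,\label{eq:P}
\end{equation}
and set $P=0$ for $y=0$. The basis and the candidate value function are
\begin{equation}
\sigma\triangleq\left(\|x\|^{2},\,-aP\right)\in\R^{\ell+1},\qquad
W^{*}\triangleq(1,w),\qquad
V\triangleq W^{*T}\sigma=\|P\|+\|\zeta\|^{2}-aw^{T}P.\label{eq:sigma}
\end{equation}

The scalars $p_{c}$, $E_{c}$, $q_{c}$, $D$, $K$, and those in (\ref{eq:scalars}) depend only on the cell coordinates and on the sums $z_{c_{1}}^{2}+z_{c_{2}}^{2}$. They therefore have the same values at $y/s$ and at $z$. Consequently, for each $\zeta$, the map $y\mapsto P$ is a diffeomorphism of $\R^{\ell}\setminus\{0\}$. Its inverse is obtained by computing $s=\|P\|^{1/2}$, then $z=P/s^{2}$, then the angles, and finally $y=s\mathcal{R}^{-1}z$. With $\phi_{c}'\triangleq\phi'(\zeta_{c}/s)$, the input $u_{c}$ moves $P$ in the direction
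\begin{equation}
U_{c}\triangleq\bar{g}\,\frac{\partial P}{\partial\zeta_{c}}=s\,k_{c}\,\phi_{c}'\,J_{c}z,\qquad z^{T}U_{c}=0.\label{eq:U}
\end{equation}

\subsection{Drift dynamics}

The control term in (\ref{eq:HJB}) is quadratic in $w$, whereas the drift term is linear in $w$. The two can be matched without knowing $w$ because, by (\ref{eq:w}), the square $(w^{T}J_{c}z)^{2}$ equals a linear expression in $w$. To use this fact, define for $c=(\alpha,\beta)$
\begin{gather*}
Z_{c1}\triangleq(z_{c_{1}}+z_{\alpha})(\e_{c_{1}}-\e_{\alpha}),\qquad
Z_{c2}\triangleq(z_{c_{2}}+z_{\beta})(\e_{c_{2}}-\e_{\beta}),\\
X_{c}\triangleq z_{c_{2}}^{2}\e_{\alpha}+z_{c_{1}}^{2}\e_{\beta}-z_{\beta}Z_{c1}-z_{\alpha}Z_{c2},\\
X\triangleq A^{T}Az+\sum_{c}q_{c}(Z_{c1}+Z_{c2})+\sum_{c}(\phi_{c}'p_{c})^{2}X_{c}.
\end{gather*}
Direct expansion gives $z^{T}(Z_{c1}+Z_{c2})=q_{c}$, $z^{T}X_{c}=E_{c}$, $w^{T}Z_{c1}=w^{T}Z_{c2}=0$, and $w^{T}X_{c}=(w^{T}J_{c}z)^{2}$. Since $k_{c}^{2}=4p_{c}^{2}\lambda\mu/a$, it follows that
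\begin{equation}
z^{T}X=\|Az\|^{2}+\sum_{c}q_{c}^{2}+\sum_{c}(\phi_{c}'p_{c})^{2}E_{c}\in[0,D],\qquad
s^{2}a\lambda\mu\,w^{T}X=\frac{a^{2}}{4}\sum_{c}(w^{T}U_{c})^{2}.\label{eq:X}
\end{equation}
Let $\varrho\triangleq\lambda(D-z^{T}X)$. Then $\varrho=0$ whenever $\|\zeta\|\le s$, and
\begin{equation}
(1-\chi^{2})+\lambda z^{T}X+\lambda K+\varrho=1,\label{eq:unity}
\end{equation}
where all four terms are nonnegative. Define
\begin{align}
h&\triangleq\frac{1-\chi^{2}}{a-z_{0}}\,\e_{0}
+\lambda\left(\frac{1-\kappa}{a}(z^{T}X)\,\e_{0}-\mu X\right)
-\frac{\lambda K}{1-aw^{T}z}\,z,\label{eq:h}\\
F&\triangleq\bar{g}\sum_{c}\zeta_{c}U_{c}+s^{2}h,\qquad
\nu\triangleq\frac12\left(\bar{g}^{2}-1-\frac{s^{2}\varrho}{\|\zeta\|^{2}}\right),\nonumber
\end{align}
where a quotient with zero numerator is read as zero. Wherever $\chi\ne1$, $\mu<b\le\frac12$, so $a-z_{0}=a(1-\mu)/(1-\kappa)\ge a/2$. Also, $|aw^{T}z|\le a\sqrt{\ell}\le\frac12$.

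The drift is the vector field that has components $(F,\nu\zeta)$ in the coordinates $(P,\zeta)$. That is,
\begin{equation}
f\triangleq(f_{y},\nu\zeta),\qquad
f_{y}\triangleq\left(\frac{\partial P}{\partial y}\right)^{-1}\Big(F-\frac{\nu}{\bar{g}}\sum_{c}\zeta_{c}U_{c}\Big)\label{eq:f}
\end{equation}
for $y\ne0$, and $f(0,\zeta)\triangleq(0,\frac12(\bar{g}^{2}-1)\zeta)$. For $y\ne0$, the plant reads
\begin{equation}
\dot{P}=F+\sum_{c}u_{c}U_{c},\qquad\dot{\zeta}=\nu\zeta+\bar{g}u.\label{eq:Pdot}
\end{equation}
The functions $f$ and $\sigma$ are positively homogeneous of degrees one and two, respectively.

The vector $w$ enters $f$ only through the last term of (\ref{eq:h}). Let $h^{\circ}$ and $f^{\circ}$ be obtained by deleting that term. A state with $y\ne0$ is called \emph{revealing} if $H_{a}(y/s)$ solves $\Phi$. By Lemma \ref{lem:reveal},
\begin{equation}
f(x)=f^{\circ}(x)\quad\text{unless }x\text{ is revealing.}\label{eq:agree}
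\end{equation}

\subsection{Regularity analysis}

\begin{lem}\label{lem:reg}
An integer $\bar{g}\le\poly$, depending only on $\ell$ and $b$, can be selected so that $\nabla V-2x$ is $\frac12$-Lipschitz. The functions $\sigma'$, $f$, and $f^{\circ}$ then vanish at the origin and have global Lipschitz constants at most $\poly$. Polynomial-time programs for $\sigma$, $\sigma'$, $f^{\circ}$, and $f$ can be written down in polynomial time from $\Phi$ and $\kappa$.
\end{lem}

\begin{IEEEproof}
Consider first $y\ne0$. For $j\le2$, the $j$th derivatives of $y/s$, $\phi(\zeta_{c}/s)$, $\phi_{c}'$, and $(\zeta_{c}/s)\phi_{c}'$ are $O(s^{-j})$, because the last three are locally constant where $|\zeta_{c}|>2s$. The functions $k_{c}$, $\vartheta_{c}$, $z$, $h$, $h^{\circ}$, and $\varrho$ are built from these by a fixed number of compositions, products, quotients, square roots, and sums of at most $\poly$ terms. All the denominators are at least $1/\poly$, and $\mu\ge b/2$ on the support of $\chi$. Hence, for $j\le2$, their $j$th derivatives are bounded by $\poly\cdot s^{-j}$, uniformly in $\bar{g}\ge1$. In particular, $\|P'\|\le\poly\cdot s$ and $\|P''\|\le\poly$.

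The angles carry the factor $1/\bar{g}$, so the Hessian of $w^{T}(P-sy)=sw^{T}(\mathcal{R}-I)y$ has norm at most $\poly/\bar{g}$. Select $\bar{g}$ to make this bound at most one. The Hessian of $sw^{T}y$ has norm at most $3\|w\|\le3\sqrt{\ell}$. Thus $\|\nabla^{2}V-2I\|\le a(3\sqrt{\ell}+1)\le\frac12$.

Since $\varrho$ is supported where $\|\zeta\|\ge s$, the gradient of $\nu$ is bounded by $\poly/\|x\|$. Hence $\nu\zeta$ has derivative at most $\poly$. Differentiating the explicit inverse of $y\mapsto P$ gives $\|(\partial P/\partial y)^{-1}\|\le\poly/s$, so the derivative of this matrix is at most $\poly/s^{2}$. The vector that it multiplies in (\ref{eq:f}) has norm at most $\poly\cdot s^{2}$ and derivative at most $\poly\cdot s$. Therefore $\|f_{y}\|\le\poly\cdot s$ and $\|f_{y}'\|\le\poly$. The same bounds hold for $f^{\circ}$.

These estimates, together with $s^{2}\varrho/\|\zeta\|\le s$, show that $\sigma'$, $f$, and $f^{\circ}$ are continuous across $\{y=0\}$. That subspace has codimension at least two, so every segment is a limit of segments that avoid it. The derivative bounds thus give global Lipschitz bounds.

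The formulas for $\sigma$, $\sigma'$, and $f^{\circ}$ do not involve $w$. After scaling by $s$, they require only piecewise polynomials, square roots, sines, cosines, and the inverse of a matrix with condition number at most $\poly$. They can therefore be evaluated in polynomial time. At a rational point, the inequalities $y_{\alpha}\ge a\|y\|$ can be decided exactly. The program for $f$ first tests whether the point is revealing. If it is not, the program returns $f^{\circ}$, which is correct by (\ref{eq:agree}). If it is, the program reads off a satisfying assignment, obtains $w$ because that assignment is unique, and evaluates (\ref{eq:f}).
\end{IEEEproof}

\section{Approximate Optimal Control}

\subsection{Exactness of the basis}

Using $(1-\kappa)z_{0}/a=\mu-\kappa$, $w_{0}=1$, and (\ref{eq:unity}), the inner products of (\ref{eq:h}) with $z$ and with $z-aw$ can be expressed as
\begin{align}
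z^{T}h&=(1-\chi^{2})\frac{\mu-\kappa}{1-\mu}-\kappa\lambda z^{T}X-\frac{\lambda K}{1-aw^{T}z},\label{eq:radial}\\
(z-aw)^{T}h&=-(1-\chi^{2})-\lambda z^{T}X-\lambda K+a\lambda\mu\,w^{T}X
=\varrho-1+a\lambda\mu\,w^{T}X.\label{eq:pay}
\end{align}
Since $\|P\|=s^{2}$ and $z^{T}U_{c}=0$, (\ref{eq:Pdot}) gives, for every input,
\begin{equation}
\tfrac{d}{dt}s^{2}=s^{2}z^{T}h.\label{eq:sdot}
\end{equation}

\begin{lem}\label{lem:hjb}
The function $V$ in (\ref{eq:sigma}) solves (\ref{eq:HJB}) and is the optimal value function. If $\kappa>0$, then the weights $\hat{W}_{0}=(1,0)$ yield $\frac{d}{dt}\|x\|^{2}\le-\frac{\kappa}{2}\|x\|^{2}$.
\end{lem}

\begin{IEEEproof}
By continuity, it suffices to verify the equation and the inequality for $y\ne0$. From (\ref{eq:U}), $(g^{T}\nabla V)_{c}=2\bar{g}\zeta_{c}-aw^{T}U_{c}$. From (\ref{eq:X}) and (\ref{eq:pay}),
\begin{align*}
\nabla V^{T}f&=(z-aw)^{T}F+2\nu\|\zeta\|^{2}\\
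&=-a\bar{g}\sum_{c}\zeta_{c}w^{T}U_{c}+s^{2}(\varrho-1)+\frac{a^{2}}{4}\sum_{c}(w^{T}U_{c})^{2}+(\bar{g}^{2}-1)\|\zeta\|^{2}-s^{2}\varrho\\
&=-\|x\|^{2}+\frac14\sum_{c}\left(2\bar{g}\zeta_{c}-aw^{T}U_{c}\right)^{2},
\end{align*}
which is (\ref{eq:HJB}). With $u^{*}=-\frac12g^{T}\nabla V$, completing the square gives
\begin{equation}
\dot{V}=-r(x,u)+\|u-u^{*}(x)\|^{2}\label{eq:verify}
\end{equation}
along every solution of (\ref{eq:plant}). By Lemma \ref{lem:reg}, $\frac34\|x\|^{2}\le V\le\frac54\|x\|^{2}$. An input with finite cost has $\liminf_{t\to\infty}\|x(t)\|=0$, so integrating (\ref{eq:verify}) shows that its cost is at least $V(x(0))$. The policy $u^{*}$ makes $V$ decay exponentially and attains that cost. Hence $V=V^{*}$.

The policy of $\hat{W}_{0}$ is $u=-\bar{g}\zeta$. By (\ref{eq:Pdot}) and (\ref{eq:sdot}), it yields
\[
\tfrac{d}{dt}\|x\|^{2}=s^{2}(z^{T}h-\varrho)-(\bar{g}^{2}+1)\|\zeta\|^{2}.
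\]
If $\kappa>0$ and $\chi\ne1$, then $\mu\le\kappa/2$, and so $(\mu-\kappa)/(1-\mu)\le-\kappa/2$. Thus, by (\ref{eq:radial}), each of the four terms in (\ref{eq:unity}) appears in $z^{T}h-\varrho$ with a coefficient of at most $-\kappa/2$. The inequality follows.
\end{IEEEproof}

\subsection{The rank condition}

The sampled points are $x_{i}=(y_{i},0)$, where $y_{i}$ ranges over the following vectors:
\begin{enumerate}
\item $-\e_{0}$ and $-\e_{0}+\e_{j}$, for one fixed $j\ne0$;
\item $\e_{0}$ and $\e_{0}+\e_{j}$, for every coordinate $j\ne0$;
\item $\e_{0}+\e_{\alpha}+\e_{\beta}+t_{1}\e_{c_{1}}+t_{2}\e_{c_{2}}$, for every conflict $c=(\alpha,\beta)$ and $(t_{1},t_{2})\in\{(1,0),(0,1),(1,1)\}$.
\end{enumerate}
There are $N=2+\ell+3m\le3L$ points, and their norms lie in $[1,\sqrt5]$.

\begin{lem}\label{lem:rank}
These points satisfy (\ref{eq:rank}) with $M\le\poly$.
\end{lem}

\begin{IEEEproof}
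Fix $\hat{W}_{a}=(\hat{w}_{*},\hat{w})\in\R\times\R^{\ell}$ and a vector $(v_{*},v)$ with maximum norm one. Let $\eta\triangleq\max_{i}|\omega(x_{i},\hat{W}_{a})^{T}(v_{*},v)|$. It suffices to prove that $\eta\ge1/\poly$, so assume $\eta\le1$. A quantity is called \emph{small} if its magnitude is at most $\poly\cdot\sqrt{\eta}$, with a bound that does not depend on $\hat{W}_{a}$.

By homogeneity, the bound $\eta$ remains valid when each point is scaled to unit norm. At a scaled point, $s=1$, $z=y$, $\phi_{c}'=1$, and $\hat{u}_{c}=\frac{a}{2}\hat{w}^{T}U_{c}$. Thus (\ref{eq:Pdot}) gives
\begin{equation}
\omega^{T}(v_{*},v)=v_{*}z^{T}h-av^{T}h-\frac{a^{2}}{2}\sum_{c}(v^{T}U_{c})(\hat{w}^{T}U_{c}).\label{eq:omega}
\end{equation}
In the first group, $\chi=0$, and (\ref{eq:omega}) equals $(z_{0}v_{*}-av_{0})/(a-z_{0})$, with $z_{0}=-1$ and $z_{0}=-1/\sqrt2$. Hence $v_{*}$ and $v_{0}$ are bounded by $\poly\cdot\eta$.

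In the other two groups, $z_{0}\ge1/\sqrt5$, so $\chi=1$ and $a\mu\ge1/(2\sqrt5)$. At most two nonempty cells have nonzero entries. Therefore some row $(0,\{j\})$ of $Az$ equals $z_{0}$, so that $D\ge\frac15$ and $K=0$. Since $z^{T}X=D$ at these points, (\ref{eq:omega}) becomes
\[
-\kappa v_{*}-(1-\kappa)v_{0}+\frac{a\mu}{D}\,G(z),\qquad
G(z)\triangleq v^{T}X-2\sum_{c}p_{c}^{2}(v^{T}J_{c}z)(\hat{w}^{T}J_{c}z).
\]
Hence $|G(z)|\le\poly\cdot\eta$ in both groups.

In the second group, every $p_{c}$ vanishes. The point $\e_{0}$ bounds $v^{T}A^{T}A\e_{0}$ by $\poly\cdot\eta$. At $z=(\e_{0}+\e_{c_{1}})/\sqrt2$,
\[
G(z)=\frac{v^{T}A^{T}A\e_{0}}{\sqrt2}+\frac{v_{c_{1}}-v_{\alpha}}{2\sqrt2}.
\]
Thus $v_{c_{1}}-v_{\alpha}$, and likewise $v_{c_{2}}-v_{\beta}$, is bounded by $\poly\cdot\eta$. So are $v^{T}Z_{c1}$ and $v^{T}Z_{c2}$ at every unit vector $z$. The points $(\e_{0}+\e_{\alpha})/\sqrt2$ now give the same type of bound for $v^{T}A^{T}A\e_{\alpha}$, for every cell $\alpha$. Since $A$ acts only on cell coordinates, $\|Av\|^{2}\le\poly\cdot\eta$, and $\|Av\|$ is small.

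At the three points that belong to a conflict $c$, $p_{c}=1$ and every other $p_{c'}$ vanishes. Discarding small terms from $G$ shows that the quadratic form
\[
\Xi(t_{1},t_{2})\triangleq t_{2}^{2}v_{\alpha}+t_{1}^{2}v_{\beta}-2(t_{1}v_{c_{2}}-t_{2}v_{c_{1}})(t_{1}\hat{w}_{c_{2}}-t_{2}\hat{w}_{c_{1}})
\]
is small at $(1,0)$, $(0,1)$, and $(1,1)$. Its coefficients are therefore small, and so is its value at $(v_{c_{1}},v_{c_{2}})$. At that argument the term containing $\hat{w}$ vanishes. Replacing $v_{c_{1}},v_{c_{2}}$ by $v_{\alpha},v_{\beta}$ in what remains shows that $v_{\alpha}v_{\beta}(v_{\alpha}+v_{\beta})$ is small for every conflict.

Let $t=1/600$, and suppose that all of these small quantities have magnitude less than $t^{3}$. Then $\max_{\alpha}|v_{\alpha}|\ge\frac12=300t$, and neither $H_{t}(v)$ nor $H_{t}(-v)$ contains a conflict. By Lemma \ref{lem:round}, both sets solve $\Phi$, and some cell $\alpha$ with at most one variable has $v_{\alpha}\ge9t$. Since $|v_{0}|\le t$ and $\|Av\|_{\infty}\le t$, this cell is allowed and assigns exactly one variable $j$. The row $(0,\{j\})$ then forces the opposite cell $\bar{\alpha}$ to satisfy $v_{\bar{\alpha}}\le-7t$. Thus $\alpha\in H_{t}(v)$ and $\bar{\alpha}\in H_{t}(-v)$, so $\Phi$ has two satisfying assignments that differ at $j$. This contradiction proves that $\eta\ge1/\poly$.
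\end{IEEEproof}

\section{Stability and complexity analysis}

The initial state is $x_{0}\triangleq(\e_{0},0)$, for which $V^{*}(x_{0})=1-a$. The next lemma shows that the term deleted from $f^{\circ}$ is essential for regulation.

\begin{lem}\label{lem:trap}
Let $T\ge1$ and $\kappa T\le\frac12$. Let $x(\cdot)$ solve $\dot{x}=f^{\circ}(x)+gu+\xi$, $x(0)=x_{0}$, on $[0,t_{1}]\subset[0,T]$, where the input is arbitrary and $\|\xi\|\le1/(8T)$. Then $\|x(t)\|\ge\frac58$ on $[0,t_{1}]$.
\end{lem}

\begin{IEEEproof}
Consider the largest initial interval on which $s\ge\frac12$. The input does not enter the derivatives of $s$ and $z_{0}=y_{0}/s$. The disturbance changes them by at most $\|\xi\|$ and $\|\xi\|/s\le\frac14$, respectively.

Where $0\le\mu\le b/2$, $\chi=0$ and $-a\le z_{0}\le a/2$. There, (\ref{eq:Pdot}) and (\ref{eq:sdot}) give
\[
\dot{z}_{0}\ge h_{0}^{\circ}-z_{0}z^{T}h^{\circ}-\frac14=\frac{1-z_{0}^{2}}{a-z_{0}}-\frac14>0.
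\]
Since $\mu$ increases with $z_{0}$ and initially exceeds $b/2$, it remains nonnegative.

For $0\le\mu<1$, $(\mu-\kappa)/(1-\mu)\ge-\kappa$. Hence (\ref{eq:unity}) and (\ref{eq:radial}), with the last term of (\ref{eq:radial}) deleted, give $z^{T}h^{\circ}\ge-\kappa$. Therefore $\dot{s}\ge-\kappa s/2-1/(8T)$, and
\[
s(t)\ge e^{-\kappa t/2}-\frac{t}{8T}\ge\frac58.
\]
The interval considered is thus all of $[0,t_{1}]$.
\end{IEEEproof}

The preceding lemmas combine to give the main result.

\begin{thm}\label{thm:main}
Suppose that NP${}\ne{}$RP. Then the following hold, with controllers understood as in Definition \ref{def:ctrl}.
\begin{enumerate}
\item[(a)] There is a polynomial family satisfying Assumptions \ref{as:model}--\ref{as:rank} on which no efficient controller halves the state by time $T(n)$, for any polynomial $T$.
\item[(b)] For every polynomial $T$, there is a polynomial family satisfying Assumptions \ref{as:model}--\ref{as:init} on which no efficient controller halves the state by time $T(n)$. Moreover, there are no efficient controller and polynomial $B$ such that, for every instance of this family and every causal disturbance bounded by $1/B(n)$,
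\begin{equation}
\int_{0}^{T(n)}r(x,u)\,dt\le\frac{T(n)}{4}\,V^{*}(x_{0})\label{eq:ratio}
\end{equation}
holds with probability at least $\frac12$.
\item[(c)] On each of these families, no randomized polynomial-time algorithm computes $W^{*}$ to within $\frac13$ in every coordinate with probability at least $\frac12$.
\end{enumerate}
In contrast, if $W^{*}$ is supplied with the instance, then an efficient controller halves the state by time $10$ on each of these families.
\end{thm}

\begin{IEEEproof}
Apply the construction to all uniquely satisfiable 3-CNF formulas with $d\ge4$, taking $\kappa=0$ in (a) and $\kappa=1/(2T(n))$ in (b). In both cases, $\ell/b$ is polynomial in $n$, and $n$ is polynomial in $d$. By Lemmas \ref{lem:reg}--\ref{lem:rank}, the families are polynomial and satisfy the stated assumptions. The constant $M$ is taken large enough that $f^{\circ}$ is also $M$-Lipschitz.

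Suppose that an efficient controller with sampling rate $S$ halves the state by time $T$. Enlarging $B$ only weakens the requirement, so assume $B\ge8T$. Given $\Phi$, write down the instance and run the controller against the recursion
\[
x^{j+1}=x^{j}+\tau\left(\tilde{f}^{j}+gu^{j}\right),\qquad x^{0}=x_{0},\qquad\tau\triangleq\frac{1}{6SM^{2}B^{2}}.
\]
Here $u^{j}$ is the input held at time $j\tau$, and $\tilde{f}^{j}$ approximates $f^{\circ}(x^{j})$ to within $1/(2B)$ on a fixed rational grid. Stop when a node $x^{j}$ is revealing, when $\|x^{j}\|$ or $\|u^{j}\|$ exceeds $B$, or when $j\tau=T$, whichever happens first. This simulation takes polynomial time.

Join the nodes by line segments. Before the stopping time, the path has speed at most $3MB$, so each of $f$ and $f^{\circ}$ varies by at most $3M^{2}B\tau\le1/(2B)$ along a segment. By (\ref{eq:agree}), the two fields agree at the start of every segment. The path therefore solves (\ref{eq:dist}) with a causal disturbance bounded by $1/B$, which may be set to zero after the stopping time. The same path also satisfies the hypotheses of Lemma \ref{lem:trap}, so $\|x\|\ge\frac58$ up to the stopping time.

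Consequently, if the simulation stops without a revealing node, the controller has failed against this disturbance. With probability at least $\frac12$, then, a revealing node is found, and it yields the satisfying assignment of $\Phi$. With a time limit imposed for formulas that are not uniquely satisfiable, the Valiant-Vazirani theorem gives NP${}={}$RP. This proves (a) and the first claim of (b).

Suppose that (\ref{eq:ratio}) holds in a given run. Since $V^{*}(x_{0})<1$, the state reaches $\|x\|\le\frac12$ before time $T$. Each input is held for time $1/S$, so $\|u\|^{2}\le ST/4$ on $[0,T)$. By the Cauchy-Schwarz inequality, $\int_{0}^{T}(\|x\|+\|u\|)\,dt\le T$, and so $\|x\|\le1+MT+T$ on $[0,T]$. A controller that achieves (\ref{eq:ratio}) as stated therefore halves the state by time $T$, with a larger polynomial $B$. This completes (b). For (c), rounding the estimate recovers $w$, and hence the satisfying assignment.

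Finally, suppose that $W^{*}$ is supplied, and apply $u^{*}$ with sample and hold. The policy $u^{*}$ is $2M$-Lipschitz, and the speed of the state is $O(M^{2})$ while $\|x\|\le2$. A sampling rate of order $M^{3}$ and polynomial precision therefore ensure that $\|u-u^{*}(x)\|\le\frac14$. Let $\|\xi\|\le\frac1{80}$. While $\frac12\le\|x\|\le2$, (\ref{eq:verify}) and $\|\nabla V^{*}\|\le5$ give
\[
\dot{V}^{*}\le-\tfrac14+\tfrac1{16}+\tfrac1{16}=-\tfrac18.
\]
Since $V^{*}(x_{0})<1$ and $V^{*}\ge\frac34\|x\|^{2}$, the state stays in $\|x\|<2$ and reaches $\|x\|\le\frac12$ by time $10$.
\end{IEEEproof}

\begin{rem}
The obstruction is computational, not a lack of information. Set $\hat{W}_{a}=\hat{W}_{c}=\hat{W}$. The BE is then quadratic in $\hat{W}$, has gradient $\omega$, and vanishes at $W^{*}$. Hence $\delta(x_{i})=\omega(x_{i},\frac12(\hat{W}+W^{*}))^{T}(\hat{W}-W^{*})$, and (\ref{eq:rank}) gives
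\[
\|\hat{W}-W^{*}\|^{2}\le M\sum_{i=1}^{N}\delta(x_{i})^{2},\qquad\forall\hat{W}\in\R^{L}.
\]
The sampled BEs thus certify good weights, although such weights cannot be found efficiently. In concurrent learning for system identification, the error is linear in the unknown parameters, so the analogous inequality also leads to an efficient update law.
\end{rem}

\begin{rem}
Theorem \ref{thm:main} does not contradict \cite[Theorem 1]{KWD}. The ultimate bound obtained there contains terms that depend on the bound on the ideal weights and remain when the reconstruction error is zero. Any digital implementation of those update laws with polynomial sampling rate and word length is an efficient controller. Unless NP${}={}$RP, no efficient choice of gains, points, or initial weights can make such an implementation halve the state in polynomial time, in the sense of Definition \ref{def:ctrl}, on the family in (a).
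\end{rem}

\begin{rem}
The dimensions of the state and the input, and the constant $M$, grow along the families. Only Lipschitz bounds are established for $f$ and $\sigma'$ near the origin. No claim is made for a fixed dimension, or for plants and bases with globally bounded higher derivatives. Tolerance to small disturbances is required in (a) and (b) so that a digital simulation can stand in for the plant. Part (c) does not use it.
\end{rem}

\section{Conclusion}

Unless NP${}={}$RP, an exact model, an exact basis, and a rank condition that holds for all weights do not make approximate optimal regulation of Lipschitz plants tractable. Without stabilizing initial weights, it is hard even to halve the state robustly in polynomial time. With them, it is hard to attain the optimal cost robustly within a prescribed polynomial factor. Polynomial-time global guarantees for model-based RL must therefore rest on properties of the plant or the basis beyond those assumed here.

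\end{document}
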